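# Optimal coreset selection in high dimension for the Sinkhorn divergence and kernel discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic error of the best $m$-point coreset of $n$ isotropic observations when $m\ll n$ are polynomial in the dimension $d$. For the Sinkhorn divergence and for rotation-invariant kernel discrepancies, $m$ times the optimal error descends a staircase. Step $j$ occurs when $m\log(n/m)$ is of order $d^j$, and we identify its shape. Equal weights attain the optimum. We also find the size of the smallest lossless Sinkhorn coreset. If $n=d^\kappa$, the best compression factor stays bounded when $\kappa$ does, and equals $\kappa^{(1+o(1))\kappa}$ when $1\ll\kappa\le d$. The latter factor is attainable for every dataset in the unit ball. Our main tool is a sharp small-ball estimate for sums of random spherical harmonics, which remains valid when there are fewer summands than coordinates.

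## 1 Introduction

Let $\mathbb P_n$ be the empirical distribution of $n$ independent draws from a distribution $\mathbb P$ on $\mathbb R^d$. A coreset is a distribution $P_m$ supported on at most $m$ of the draws. Given a divergence $D$, we ask how small $D(\mathbb P_n,P_m)$ can be. Following Kokot and Luedtke (2025), we call a coreset lossless if this error is comparable to the sampling error $D(\mathbb P_n,\mathbb P)$.

In fixed dimension, very small coresets are lossless. For the maximum mean discrepancy (MMD) of a smooth kernel, about $\sqrt n$ equally weighted points suffice (Dwivedi and Mackey, 2024; Carrell et al., 2025). With convex weights, the error is controlled by the kernel's eigenvalues and the size can be poly-logarithmic (Hayakawa et al., 2022; Li et al., 2024; see Neumayer et al., 2026, for recent progress). Kokot and Luedtke (2025) extend this approach to smooth divergences through a second order expansion, and arrive at $m=\omega(\log^d n)$ for the Sinkhorn divergence.

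These guarantees do not reach the dimensions in which coresets are often used. The image experiment of Kokot and Luedtke has $d=784$ and $n=70{,}000<d^2$, so that $\log^d n$ far exceeds $n$. Their Gaussian simulations show a marked dependence on $d$, which fixed-dimension theory does not quantify. Lower bounds such as those of Phillips and Tai (2020) concern specially constructed datasets and hold up to constants.

In this work we compute the optimum when $d$ grows with $n$. Take $\mathbb P$ uniform on the unit sphere and a non-polynomial kernel $\sum_j a_j\langle x,y\rangle^j$. We prove that

$$
m\,\min_{P_m}\operatorname{MMD}^2(\mathbb P_n,P_m)=\sum_{j\ge1}a_j\,\vartheta\!\left(\frac{m\log(n/m)}{d^j/j!}\right)+o_p(1),
\tag{1}
$$

where $\vartheta(R)\in(0,1]$ solves $\vartheta-1-\log\vartheta=2R$. A random subsample corresponds to replacing $\vartheta$ by $1$. Thus choosing $m$ of $n$ points supplies $m\log(n/m)$ nats, and a degree can be removed from the error once this supply is large compared with the number of moments of that degree.

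Staircases in the polynomial degree are known for kernel regression (Ghorbani et al., 2021), as are Gaussian equivalents for the spectra of kernel matrices (Lu and Yau, 2022). Those results describe a typical design, whereas an optimal coreset is the best of exponentially many designs. Sharp results for such minima are known for Gaussian features, for instance in sparse regression codes (Venkataramanan and Tatikonda, 2017). Our features have about $d^j$ coordinates but only $d-1$ degrees of freedom, and they are heavy tailed. We must therefore establish Gaussian behavior at the scale of large deviations.

The paper makes three contributions.

1. We prove (1), and show that the value is the same for equal, convex and signed weights (Theorem 4).
2. We prove the small-ball estimate behind it (Proposition 6).
3. We obtain the corresponding law for the Sinkhorn divergence (Theorem 7), and determine the optimal lossless compression factor for sample sizes up to $d^d$ (Theorem 8).

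In particular, lossless compression to $o(n)$ points is impossible for this distribution when $n$ is polynomial in $d$. Compression to $\sqrt n$ points requires $\log n\ge d^{1/2-o(1)}$.

## 2 The General Case

### 2.1 Notation and definitions

Unless stated otherwise, $X_1,\dots,X_n$ are independent draws from the uniform distribution $\mathbb P$ on the unit sphere $\mathbb S\subset\mathbb R^d$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C$ may change from line to line and do not depend on $d,m,n$. A quantity is *negligible* if it is $o((\log d)^{-r})$ for every $r$. A vector is $s$-sparse if it has at most $s$ nonzero entries.

We use standard facts on spherical harmonics (Atkinson and Han, 2012). Let $\phi_j:\mathbb S\to\mathbb R^{N_j}$ list an $L^2(\mathbb P)$-orthonormal basis of the harmonics of degree $j$. Then $(d-1)^j/j!\le N_j\le d^j$, and $N_j\sim d^j/j!$ for fixed $j$. Moreover,

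$$
\langle\phi_j(x),\phi_j(y)\rangle=N_jG_j(\langle x,y\rangle),\qquad \Delta\phi_j=-\lambda_j\phi_j,\qquad\lambda_j=j(j+d-2),
$$

where $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. Every polynomial $f$ of degree at most $j$ satisfies (Beckner, 1992)

$$
\|f\|_{L^r(\mathbb P)}\le r^{j/2}\|f\|_{L^2(\mathbb P)},\qquad r\ge2.
\tag{2}
$$

We consider kernels $k(x,y)=\sum_j b_jG_j(\langle x,y\rangle)$ whose coefficients $b_j\ge0$ may depend on $d$. We assume that

$$
\sum_j|b_j-a_j|\to0
\tag{3}
$$

for a fixed summable sequence $(a_j)$ with infinitely many positive terms. Write $T(\ell):=\sum_{j>\ell}a_j$.

The kernel $\sum_j a_j\langle x,y\rangle^j$ satisfies (3). Indeed, $t^j$ is a convex combination of $G_0,\dots,G_j$, in which $G_j$ has weight

$$
c_j=\prod_{i=0}^{j-1}\frac{d-2+i}{d-2+2i}\ge2^{-j}.
$$

Hence $b_j\ge c_ja_j$ with $c_j\to1$, while $\sum b_j=\sum a_j$.

For $w\in\mathbb R^n$, the error in degree $j$ is

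$$
\mathcal E_j(w):=\frac1{N_j}\Big|\sum_i w_i\phi_j(X_i)\Big|^2=\sum_{i,i'}w_iw_{i'}G_j(\langle X_i,X_{i'}\rangle).
$$

If $\sum_iw_i=1$, then

$$
\operatorname{MMD}^2\Big(\mathbb P,\sum_i w_i\delta_{X_i}\Big)=\sum_{j\ge1}b_j\mathcal E_j(w).
\tag{4}
$$

Let $I(\theta):=\frac12(\theta-1-\log\theta)$ for $\theta\in(0,1]$. Its inverse is $\vartheta$, and we set $\vartheta(\infty)=0$. Our main regime is

$$
m\to\infty,\qquad n\le d^{O(1)},\qquad \frac{L}{\log\log d}\to\infty,\quad\text{where }L:=\log(n/m).
\tag{R}
$$

### 2.2 Main results

The terms of (4) are of three kinds. High degrees cannot be reduced by any selection, low degrees can be removed entirely, and at most one critical degree lies between them. The first lemma handles the high degrees. We allow dependent points, because we will also apply it to a tilted distribution.

**Lemma 1 (Sparse orthogonality).**

(a) *Let $j\ge1$, $M\ge3^jnN_j$ and $\tau:=(56e\,j^{-1}\log M)^{j/2}$. Let $X_1,\dots,X_n$ be random points on $\mathbb S$ such that, for each $s$, any $s$ of them have a density $q$ with $\int q^2d\mathbb P^s\le M^s$. With probability at least $1-2/M$, for every $s$ and every $s$-sparse $w$,*

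$$
\big|\mathcal E_j(w)-|w|^2\big|\le C\Big(\tau\sqrt{s/N_j}+\tau^2s/N_j\Big)|w|^2,
$$

*where $C$ is an absolute constant.*

(b) *Suppose that the points are independent draws from $\mathbb P$, that $n\le d^{O(1)}$, and that $s\le d^{\ell+1-c}$ for a fixed integer $\ell\ge0$ and $c>0$. Then w.h.p. $\mathcal E_j(w)=(1+o(1))|w|^2$, uniformly over $j>\ell$ and $s$-sparse $w$.*

The proof, in Appendix A, adapts the restricted isometry argument of Guédon et al. (2017). For fixed $j$ and $M=d^{O(1)}$, we have $\tau^2=O(\log^jd)$.

The next two lemmas settle the critical degree. They are proved in Section 3.

**Lemma 2 (Converse).** *Assume (R). Fix $\ell\ge1$ and $C_*\ge1$, and suppose $mL/N_\ell\to R<\infty$. Then w.h.p. every $m$-sparse $w\in\mathbb R^n$ with $\sum_iw_i=1$ and $m|w|^2\le C_*$ satisfies $m\mathcal E_\ell(w)\ge\vartheta(R)-o(1)$.*

**Lemma 3 (Achievability).** *Assume (R) and fix $\ell\ge1$. Suppose that $mL/N_\ell\to R\in[0,\infty]$, that $m\le N_\ell e^{o(L)}$, and, if $\ell\ge2$, that $N_{\ell-1}/m$ is negligible. Then w.h.p. there is a set of between $(1-o(1))m$ and $m$ observations whose uniform weight vector $w$ satisfies*

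$$
m\mathcal E_j(w)=o(1)\quad(1\le j<\ell),\qquad m\mathcal E_\ell(w)\le\vartheta(R)+o(1).
$$

Together these give the limit.

**Theorem 4 (Main result).** *Under (3) and (R),*

$$
m\,\inf_{P_m}\operatorname{MMD}^2(\mathbb P_n,P_m)=\sum_{j\ge1}a_j\,\vartheta(mL/N_j)+o_p(1).
$$

*The infimum is over measures of total mass one supported on at most $m$ observations. The statement holds whether their weights are required to be equal, required to be nonnegative, or unrestricted. It also holds with $\mathbb P$ in place of $\mathbb P_n$.*

*Proof.* Since $\operatorname{MMD}(\mathbb P_n,\mathbb P)=O_p(n^{-1/2})=o_p(m^{-1/2})$, we may work with $\mathbb P$.

Put $\Upsilon:=\exp\sqrt{L\log\log d}$. Then $1/\Upsilon$ is negligible and $\Upsilon=e^{o(L)}=d^{o(1)}$. Let $\ell\ge1$ be the least integer with $m\le\Upsilon N_\ell$. It is bounded, so by passing to subsequences we may assume that $\ell$ is constant and $mL/N_\ell\to R\in[0,\infty]$. The sum in the statement then tends to $a_\ell\vartheta(R)+T(\ell)$.

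By Lemma 1(b), the degrees $j>\ell$ contribute $(T(\ell)+o(1))|w|^2$ to (4), uniformly over $m$-sparse $w$. The upper bound, with equal weights, now follows from Lemma 3.

For the lower bound, note that $|w|^2\ge1/m$. As $T(\ell)>0$, we may restrict attention to $m|w|^2\le C_*$ for a large constant $C_*$. If $R=\infty$ nothing more is needed. Otherwise Lemma 2 supplies the term $a_\ell\vartheta(R)$. ∎

### 2.3 Efficient compression between the steps

Between consecutive steps, the optimum is attained in polynomial time by a version of recombination with capped weights. Write a kernel as $k=k_0+k_1$, with both parts positive semidefinite and $k_0$ of rank less than $N$. Let $K_0,K_1$ be their Gram matrices on the data, and suppose $k_1(X_i,X_i)\le\sigma$ for all $i$.

**Algorithm 1 (Capped recombination).** The inputs are integers $N<r<m\le n$.

1. Set $w=w^0:=(1/n,\dots,1/n)$ and $\sigma':=\sigma r/(r-N)$. Define $\Phi(w):=(w-w^0)^\top K_1(w-w^0)-\sigma'|w|^2$.
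2. Let $F:=\{i:0<w_i<1/(m-r)\}$. If $|F|\le r$, return $w$.
3. Choose a unit vector $y$ supported on $F$ that minimizes $y^\top K_1y$ subject to $K_0y=0$ and $\sum_iy_i=0$.
4. Replace $w$ by an endpoint of $(w+\mathbb Ry)\cap[0,1/(m-r)]^n$ at which $\Phi$ is smallest. Go to step 2.

**Lemma 5 (Capped recombination).** *For every dataset, Algorithm 1 stops within $n$ iterations and returns a coreset with*

$$
\operatorname{MMD}^2(\mathbb P_n,P_m)\le\frac{\sigma r}{r-N}\Big(\frac1{m-r}-\frac1n\Big).
$$

*Proof.* The admissible directions span a space of dimension at least $|F|-N$, and the restriction of $K_1$ to $F$ has trace at most $\sigma|F|$. Hence $y^\top K_1y\le\sigma'$, so $\Phi$ is concave along $y$. Step 4 therefore does not increase $\Phi$, and it removes an index from $F$. The output has at most $(m-r)+r$ nonzero entries and satisfies $|w|^2\le1/(m-r)$. The claim follows from $\Phi(w)\le\Phi(w^0)=-\sigma'/n$ and $K_0(w-w^0)=0$. ∎

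Rounding arguments of this type are known (Deville and Tillé, 2004; Bansal, 2019; Wang and Li, 2026). For the kernel $\sum_ja_j\langle x,y\rangle^j$ and any data in the unit ball, the choice $r\approx\sqrt{mN}$ gives $m\operatorname{MMD}^2\le T(\ell)+o(1)$ once $m/d^\ell\to\infty$. Theorem 4 shows that this cannot be improved while $mL=o(d^{\ell+1})$. In this range the uniform distribution is therefore least favorable, including the constant.

## 3 The Critical Degree

### 3.1 Motivation

Fix $\ell$ and drop it from $\phi_\ell,N_\ell,\lambda_\ell$. For a unit vector $\alpha\in\mathbb R^m$, put

$$
W(x):=\sum_{i=1}^m\alpha_i\phi(x_i),\qquad x\in\mathbb S^m.
$$

Under $\mathbb P^m$ this vector has identity covariance. If it were Gaussian, the event $|W|^2\le\theta N$ would have probability about $e^{-NI(\theta)}$. Balancing this against the roughly $e^{mL}$ available subsets suggests $I(\theta)=mL/N$.

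The central limit theorem does not justify this calculation, since $m=o(N)$ at the transition. A natural alternative is to tilt $\mathbb P^m$ by $e^{-\beta|W|^2/2}$. However, that tilt has large negative curvature wherever the polynomial $\langle W,\phi(\cdot)\rangle$ is sharply peaked. We modify the tilt so that the force it exerts always comes from a flat polynomial.

### 3.2 The tilted ensemble

For $u\in\mathbb R^N$, write $f_u:=\langle u,\phi(\cdot)\rangle$. For a constant $A$, define

$$
\mathcal U:=\{u:\|f_u\|_\infty\le A\sqrt{dN}\},\qquad h(z):=\max_{u\in\mathcal U}\big\{\langle u,z\rangle-\tfrac12|u|^2\big\}.
$$

The function $h$ is convex and satisfies $0\le h(z)\le|z|^2/2$, with $h(z)=|z|^2/2$ on $\mathcal U$. Its gradient is the Euclidean projection onto $\mathcal U$. On each great circle, $f_u$ is a trigonometric polynomial of degree at most $\ell$. Bernstein's inequality therefore gives

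$$
|\nabla f_u|\le\ell\|f_u\|_\infty,\qquad\|\nabla^2f_u\|_{\rm op}\le\ell^2\|f_u\|_\infty.
\tag{5}
$$

Given $\theta\in(0,1]$, let $\beta:=1/\theta-1$ and

$$
dQ:=Z_\beta^{-1}e^{-\beta h(W)}\,d\mathbb P^m,
$$

where $Z_\beta$ is the normalizing constant.

**Proposition 6 (Gaussian behavior at exponential scale).** *Fix $\ell$, $K$ and $\theta$. Suppose $m\le d^{O(1)}$ and $N=o(md)$. There is a constant $A=A(\ell,K)$ such that the following hold, uniformly over unit vectors $\alpha$ with $\max_i|\alpha_i|\le K/\sqrt m$.*

(i) *Each one-point marginal of $Q$ is $\mathbb P$. For large $d$, every Lipschitz $F:\mathbb S^m\to\mathbb R$ satisfies*

$$
\operatorname{Var}_QF\le\tfrac2d\,\mathbb E_Q|\nabla F|^2,\qquad\mathbb E_Q\,e^{F-\mathbb E_QF}\le e^{\operatorname{Lip}(F)^2/d}.
$$

(ii) *$|W|^2/N\to\theta$ in $Q$-probability, and $\operatorname{KL}(Q\,\|\,\mathbb P^m)=(I(\theta)+o(1))N$.*

(iii) $\displaystyle\sup_{v\in\mathbb R^N}\mathbb P^m\big(|v+W|^2\le\theta N\big)\le e^{-(I(\theta)-o(1))N}.$

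The proof is in Appendix B. The hypothesis $N=o(md)$ says that the points have many more degrees of freedom than there are moments.

### 3.3 Proof of the converse

*Proof of Lemma 2.* If $m\le N/\sqrt d$, Lemma 1(b) gives $m\mathcal E_\ell(w)\ge1-o(1)$. We may therefore assume $N=o(md)$. Also $m=o(N)$, because $R<\infty$. Fix $\theta\in(0,\vartheta(R))$, so that $I(\theta)>R$, and fix $K\ge4C_*$.

Round each entry of $w$ toward zero to a multiple of $\varrho/m$, where $\varrho:=(\log d)^{-\ell}$. Call the result $\bar w$. By Lemma 1(a), w.h.p. all such $w$ satisfy

$$
m\mathcal E_\ell(w-\bar w)\le C\tau^2\varrho^2\to0.
$$

Since $\|\bar w\|_1\le\sqrt{C_*}$, the number of possible vectors $\bar w$ is at most

$$
\binom nm(C/\varrho)^m\le e^{(1+o(1))mL}=e^{(R+o(1))N}.
$$

Fix one of them and write $\bar w=w'+w''$, where $w''$ contains the entries of absolute value greater than $K/m$. Then $\|w''\|_1\le C_*/K$, so

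$$
\sqrt m\,|w'|\ge\sum_iw'_i\ge1-\varrho-C_*/K\ge\tfrac12.
$$

The unit vector $\alpha=w'/|w'|$ thus has entries bounded by $2K/\sqrt m$. Condition on the observations in the support of $w''$. They only shift $W$, so Proposition 6(iii) gives

$$
\Pr\big(\mathcal E_\ell(\bar w)\le\theta|w'|^2\big)\le e^{-(I(\theta)-o(1))N}.
$$

A union bound shows that w.h.p. every admissible $w$ has $m\mathcal E_\ell(w)\ge\theta(1-C_*/K)^2-o(1)$. Now let $K\to\infty$ and $\theta\uparrow\vartheta(R)$. ∎

### 3.4 Proof of achievability

We show that the sample contains almost all of a typical draw from $Q$. The resampling device in Step 2 is taken from the proof by Mossel et al. (2022) of the spread lemma (Alweiss et al., 2021; Frankston et al., 2021). Step 1 verifies the spread condition at the exact entropy threshold.

*Proof of Lemma 3.* For a set $J$ of indices, write $\Sigma_j(J):=\sum_{i\in J}\phi_j(X_i)$. Suppose that $\theta\in(0,1)$ satisfies $I(\theta)<R$, or that $\theta=1$. We first claim that w.h.p. some $J$ with $(1-o(1))m\le|J|\le m$ satisfies

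$$
|\Sigma_\ell(J)|^2\le(\theta+o(1))mN,\qquad|\Sigma_j(J)|/m\ \text{ is negligible for }1\le j<\ell.
\tag{6}
$$

For $\theta=1$, the first $m$ observations will do. Indeed, $|\Sigma_j|^2/(mN_j)$ then has mean one and variance at most $2/N_j$.

Now let $I(\theta)<R$. Then $N/m\le CL$, so Proposition 6 applies with $\alpha_i=m^{-1/2}$. The measure $Q$ is exchangeable, and $\operatorname{KL}(Q\,\|\,\mathbb P^m)\le(1-2\zeta)mL$ for some fixed $\zeta>0$.

**Step 1: marginals of $Q$.** Let $q_s$ be the density of $s$ coordinates of $Q$ with respect to $\mathbb P^s$. By exchangeability, the increments in the chain rule for relative entropy are nondecreasing. Hence

$$
\mathbb E_Q\log q_s\le\frac sm\operatorname{KL}(Q\,\|\,\mathbb P^m)\le(1-2\zeta)sL.
$$

The gradient of $\log q_s$ in $x_i$ is a conditional expectation of $-\beta m^{-1/2}\nabla f_u(x_i)$, where $u=\nabla h(W)\in\mathcal U$. By (5), its norm is at most $C\sqrt{dN/m}\le C\sqrt{dL}$. So $\log q_s$ is $C\sqrt{sdL}$-Lipschitz.

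Apply the exponential inequality of Proposition 6(i) under $Q$. Apply it also under $\mathbb P^s$, where it holds by the same curvature bound and where $\log q_s$ has nonpositive mean. For some fixed $c\in(0,\zeta/2)$, this gives

$$
Q\big(q_s>e^{(1-\zeta)sL}\big)\le e^{-2csL},\qquad\int q_s^2\,d\mathbb P^s\le e^{CsL}\le d^{Cs}.
\tag{7}
$$

Put $\gamma:=e^{-cL}$, which is negligible. Call $x\in\mathbb S^m$ *spread* if $q_{|B|}(x_B)\le e^{(1-\zeta)|B|L}$ for all $B$ with $|B|\ge\gamma m$. For $s\ge\gamma m$ we have $\binom ms\le(e/\gamma)^s$. Thus a draw from $Q$ fails to be spread with probability at most $\sum_{s\ge1}e^{(1-cL)s}=o(1)$.

**Step 2: resampling.** Choose a uniform $m$-subset $J_0$ of $\{1,\dots,n+m\}$. Form $Y\in\mathbb S^{n+m}$ by placing an independent draw from $Q$ at the positions $J_0$ and the sample at the other positions. The density of $Y$ is

$$
\Lambda(Y)=\binom{n+m}m^{-1}\sum_{|J'|=m}q_m(Y_{J'}).
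$$

Draw $J_1$ from the conditional law of $J_0$ given $Y$, that is, with probability proportional to $q_m(Y_{J_1})$. Then $(Y,J_1)$ has the same law as $(Y,J_0)$, so $Y_{J_1}\sim Q$.

Let $\Lambda'$ be the part of $\Lambda$ coming from sets with $|J'\cap J_0|\ge\gamma m$. If $|J'\cap J_0|=s$, then

$$
\mathbb E\big[q_m(Y_{J'})\mid J_0,Y_{J_0}\big]=q_s(Y_{J'\cap J_0}).
$$

The proportion of such sets is at most $\binom ms(m/n)^s$. Therefore

$$
\mathbb E\big[\Lambda'\,\mathbf 1\{Y_{J_0}\text{ is spread}\}\big]\le\sum_{s\ge\gamma m}\big(e\gamma^{-1}e^{-\zeta L}\big)^s=o(1),
$$

and so $\Lambda'=o_p(1)$. On the other hand, $\Pr(\Lambda\le t)\le t$ for every $t>0$, because $\Lambda$ is the density of $Y$. It follows that

$$
\Pr\big(|J_1\cap J_0|\ge\gamma m\big)=\mathbb E[\Lambda'/\Lambda]\to0.
$$

The positions $J_1\setminus J_0$ hold observations. Let $J$ index them, so that w.h.p. $|J|\ge(1-\gamma)m$.

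**Step 3: removing the overlap.** By Proposition 6(ii), the sum of $\phi$ over $Y_{J_1}$ has squared norm $(\theta+o_p(1))mN$. For $1\le j<\ell$, the sum of $\phi_j$ has mean zero. By the Poincaré inequality in Proposition 6(i), its expected squared norm is at most $2m\lambda_jN_j/d\le CmN_j$. Hence the full configuration $Y_{J_1}$ satisfies (6) w.h.p.

By (7), Lemma 1(a) applies to $Y_{J_1}$ with $M=d^{O(1)}$. So w.h.p., for all $B\subset J_1$ with $|B|\le\gamma m$ and all $1\le j\le\ell$,

$$
\Big|\sum_{i\in B}\phi_j(Y_i)\Big|^2\le C\gamma m\big(N_j+\gamma m\log^\ell d\big).
$$

For $j=\ell$, this is $o(mN)$, since $m\le Ne^{o(L)}$. For $j<\ell$, it is $m^2$ times a negligible quantity. Taking $B=J_1\cap J_0$ proves (6).

**Step 4: the low degrees.** Fix a small $t>0$ and set aside $m_1:=\lceil tm\rceil$ observations. Apply (6) to the others with budget $m-m_1$. This replaces $R$ by $(1-t)R$, so we may take $\theta\le\vartheta((1-t)R)+t$. Define

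$$
p:=\frac2{m_1}\sum_{1\le j<\ell}\langle\Sigma_j(J),\phi_j(\cdot)\rangle,
$$

and let $\bar p$ be $p$ clipped to $[-1,1]$. The norm $\|p\|_2$ is negligible. Hence (2) with $r=\log d$ gives

$$
\|p-\bar p\|_2^2\le\|p\|_r^r\le\big(r^{\ell/2}\|p\|_2\big)^r=d^{-\omega(1)}.
$$

Add each reserved observation $X_i$ to the coreset independently with probability $(1-\bar p(X_i))/2$. Condition on the unreserved observations. For $1\le j\le\ell$, the sum of $\phi_j$ over the added points has mean

$$
-\frac{m_1}2\int\bar p\,\phi_j\,d\mathbb P=-\Sigma_j(J)\,\mathbf 1\{j<\ell\}+o(1),
$$

and total variance at most $m_1N_j$. By Markov's inequality, with probability at least $1-C\sqrt t-o(1)$, the uniform weights on the enlarged set satisfy

$$
m\mathcal E_j\le C\sqrt t\quad(1\le j<\ell),\qquad m\mathcal E_\ell\le\theta+Ct^{1/4}.
$$

The set has between $(1-t-o(1))m$ and $m$ elements. Letting $t\to0$ sufficiently slowly completes the proof. ∎

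## 4 Illustration: Sinkhorn Coresets

### 4.1 Overview

Fix $\varepsilon>0$ and let

$$
\operatorname{OT}_\varepsilon(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi+\varepsilon\operatorname{KL}(\pi\,\|\,\mu\otimes\nu),
$$

where $\Pi(\mu,\nu)$ is the set of couplings. The Sinkhorn divergence is

$$
S(\mu,\nu):=\operatorname{OT}_\varepsilon(\mu,\nu)-\tfrac12\operatorname{OT}_\varepsilon(\mu,\mu)-\tfrac12\operatorname{OT}_\varepsilon(\nu,\nu).
$$

A fixed $\varepsilon$ for unit vectors corresponds to regularization $\varepsilon d$ for standardized features. The Gaussian simulations in Section 5.2 of Kokot and Luedtke (2025) use this scaling with $\varepsilon=2$. Throughout this section, $a_j:=(2/\varepsilon)^j/j!$.

**Theorem 7 (Optimal Sinkhorn error).** *Under (R),*

$$
m\,\min_{P_m}S(\mathbb P_n,P_m)=\frac\varepsilon2\sum_{j\ge1}\frac{(2/\varepsilon)^j}{j!}\,\vartheta(mL/N_j)+o_p(1),
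$$

*for convex weights and for equal weights. The same holds if the observations are drawn from $N(0,I_d/d)$.*

The sampling error $S(\mathbb P_n,\mathbb P)$ is of order $1/n$. We therefore fix $\eta>0$ and let $m^*$ be the least $m$ for which some coreset has $S(\mathbb P_n,P_m)\le\eta/n$.

**Theorem 8 (Optimal lossless compression).** *Write $n=d^\kappa$.*

(a) *Suppose $\kappa\to\kappa_0\in(0,\infty)$ and let $\ell=\lfloor\kappa_0\rfloor$. Then*

$$
\frac{m^*}n\ge\frac{\varepsilon T(\ell)}{\varepsilon T(\ell)+2\eta}-o_p(1).
$$

*If $\kappa_0$ is not an integer, $m^*/n$ converges in probability to this fraction.*

(b) *If $\kappa\to\infty$ and $\kappa\le d$, then $n/m^*=\kappa^{(1+o_p(1))\kappa}$. The bound $n/m^*\ge\kappa^{(1-o(1))\kappa}$ holds for every dataset in the unit ball.*

By (a), an error of $o_p(1/n)$ with polynomially many observations requires keeping $(1-o(1))n$ of them. By (b), if $\log n=d^{\gamma+o(1)}$ with $0<\gamma<1$, then $m^*=n^{1-\gamma+o_p(1)}$, and this exponent is minimax over the unit ball.

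### 4.2 A dimension-free expansion

The second order term of $S$ is known in fixed dimension (Goldfeld et al., 2024; Lavenant et al., 2024; Kokot and Luedtke, 2025). We need a remainder bound that is uniform in $d$, and we derive one directly.

Let $P_0$ be a distribution on the ball $\mathbb B$ of radius $2$, with self-transport potential $f$ (Feydy et al., 2019). The kernel

$$
\xi(x,y):=e^{(f(x)+f(y)-|x-y|^2)/\varepsilon}=g(x)g(y)e^{2\langle x,y\rangle/\varepsilon},\qquad g(x):=e^{(f(x)-|x|^2)/\varepsilon},
$$

is positive definite and satisfies $\int\xi(x,y)\,dP_0(y)=1$ for all $x\in\mathbb B$. This equation bounds the oscillation of $f$ by $16$. Hence $c\le\xi\le C$, with constants depending only on $\varepsilon$. Put

$$
\chi(\mu):=\Big(\iint(\xi-1)^2\,d\mu\,d\mu\Big)^{1/2}.
$$

**Lemma 9 (Sinkhorn expansion).** *There are $c,C>0$ depending only on $\varepsilon$ with the following property. If distributions $\mu,\nu$ on $\mathbb B$ are within $\delta\le c$ of $P_0$ in $\operatorname{MMD}_\xi$, then*

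$$
\Big|S(\mu,\nu)-\frac\varepsilon2\operatorname{MMD}_\xi^2(\mu,\nu)\Big|\le C\delta^2\big(\delta^2+\chi(\mu)+\chi(\nu)\big).
$$

*Proof.* Work in the reproducing kernel Hilbert space of $\xi$. Let $e_\mu:=\int\xi(\cdot,y)\,d\mu(y)-1$, so that $\|e_\mu\|\le\delta$ and $\|e_\mu\|_\infty\le C\delta$. Put

$$
z:=\iint\xi\,d\mu\,d\nu=1+\langle e_\mu,e_\nu\rangle,\qquad d\bar\pi:=z^{-1}\xi\,d(\mu\otimes\nu).
$$

The definition of $\xi$ gives

$$
\operatorname{OT}_\varepsilon(\mu,\nu)=\int f\,d\mu+\int f\,d\nu-\varepsilon\log z+\varepsilon\min_{\pi\in\Pi(\mu,\nu)}\operatorname{KL}(\pi\,\|\,\bar\pi).
\tag{8}
$$

Let $u:=(e_\nu-\int e_\nu\,d\mu)/z$ and $v:=(e_\mu-\int e_\mu\,d\nu)/z$. For small $\delta$, the function $z^{-1}\xi(x,y)-u(x)-v(y)$ is positive and is the density of a coupling of $\mu$ and $\nu$. Relative entropy is at most the chi-squared divergence, so the minimum in (8) lies between $0$ and

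$$
C\int e_\nu^2\,d\mu+C\int e_\mu^2\,d\nu.
$$

Now $e_\nu(x)=\langle e_\nu,\xi(x,\cdot)-1\rangle$, and the features $\xi(x,\cdot)-1$ have inner products $\xi(x,y)-1$. Their second moment operator under $\mu$ thus has Hilbert–Schmidt norm $\chi(\mu)$. This gives $\int e_\nu^2\,d\mu\le\delta^2\chi(\mu)$.

Apply (8) to the three terms of $S$. The integrals of $f$ cancel, and the logarithms contribute $\frac\varepsilon2\|e_\mu-e_\nu\|^2+O(\delta^4)$. ∎

Take $P_0=\mathbb P$ and $k(x,y)=e^{2\langle x,y\rangle/\varepsilon}$. On the sphere $\xi=k/b_0$ with $b_0\to1$, so $(\xi-1)^2\le C\langle x,y\rangle^2+o(1)$. Since $t^2=1/d+(1-1/d)G_2(t)$, every distribution $\mu$ on $\mathbb S$ satisfies

$$
\chi(\mu)^2\le C\operatorname{MMD}^2(\mu,\mathbb P)+o(1).
\tag{9}
$$

Let $\rho\to0$ with $\rho\ge cn^{-1/2}$. Then, uniformly over distributions $\nu$ on $\mathbb S$,

$$
\begin{aligned}
\operatorname{MMD}(\mathbb P_n,\nu)\le\rho\ &\Longrightarrow\ S(\mathbb P_n,\nu)\le(\varepsilon/2+o_p(1))\rho^2,\\
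\operatorname{MMD}(\mathbb P_n,\nu)\ge\rho\ &\Longrightarrow\ S(\mathbb P_n,\nu)\ge(\varepsilon/2-o_p(1))\rho^2.
\end{aligned}
\tag{10}
$$

The first implication follows from Lemma 9 and (9). For the second, $S$ is nonnegative and convex in each argument (Feydy et al., 2019, Theorem 1). Moving $\nu$ along the segment toward $\mathbb P_n$ therefore does not increase $S(\mathbb P_n,\nu)$, and we stop where the MMD equals $\rho$.

### 4.3 Proofs of the Sinkhorn results

*Proof of Theorem 7.* On the sphere, combine Theorem 4 with (10), taking $\rho$ of order $m^{-1/2}$. Gaussian data are treated in Appendix C. ∎

*Proof of Theorem 8(a).* Apply Lemma 1(b) with $s=n$ to $w-w^0$, where $w$ is the weight vector of a coreset and $w^0$ is uniform. Since $|w-w^0|^2\ge1/m-1/n$, w.h.p. every coreset satisfies

$$
\operatorname{MMD}^2(\mathbb P_n,P_m)\ge(T(\ell)-o(1))(1/m-1/n).
$$

If $\kappa_0$ is not an integer, then $N:=\binom{d+\ell}\ell+1=o(n)$. Let $k_0$ be the Taylor polynomial of $k$ of degree $\ell$. Whenever $m/n$ converges in $(0,1)$, Lemma 5 with $\sigma=T(\ell)$ and $r=\lceil\sqrt{nN}\rceil$ matches the lower bound. By (10), the threshold for $m$ is given by $\frac\varepsilon2T(\ell)(1/m-1/n)=\eta/n$. ∎

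*Proof of Theorem 8(b).* For the upper bound on $m^*$, take any dataset in the unit ball and let $P_0=\mathbb P_n$. Since $\chi\le C$, Lemma 9 gives $S(\mathbb P_n,\nu)\le C\operatorname{MMD}_\xi^2(\mathbb P_n,\nu)$ when the right side is small. Split $\xi$ by truncating $e^{2\langle x,y\rangle/\varepsilon}$ at degree $\ell=\lfloor\kappa\rfloor$. Lemma 5 applies with $\sigma=CT(\ell)$, $N=\binom{d+\ell}\ell+1$ and $r=2N$. It yields

$$
m^*\le C\binom{d+\ell}\ell+CnT(\ell)\le n(C/\ell)^\ell=n\,\kappa^{-(1-o(1))\kappa},
$$

where we used $\binom{d+\ell}\ell\le(2ed/\ell)^\ell$ and $d^\ell\le n$.

For the lower bound, fix $\zeta>0$ and let $j=\lceil(1+\zeta)\kappa\rceil$. Apply Lemma 1(a) with $M=3^jnN_j$. Then $\tau^2\le(C\log d)^j$, so for large $d$,

$$
N_j/\tau^2\ge\Big(\frac d{Cj\log d}\Big)^j\ge nj^{-j}.
$$

Hence, if $m\le cnj^{-j}$, w.h.p. every coreset has $\mathcal E_j(w)\ge1/(2m)$. Meanwhile $\mathcal E_j(w^0)=O_p(1/n)=o_p(1/m)$. It follows that $\operatorname{MMD}^2(\mathbb P_n,P_m)\ge b_j/(4m)$, where $b_j\ge\varepsilon^{-j}/j!$. By (10) with $\rho^2=4\eta/(\varepsilon n)$, w.h.p.

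$$
m^*\ge cn\min\{j^{-j},b_j\}\ge n\,\kappa^{-(1+\zeta+o(1))\kappa}.
$$

As $\zeta$ is arbitrary, the proof is complete. ∎

## 5 Discussion

For isotropic data in high dimension, the optimal coreset error is governed by the entropy of the selection. Weights, which are central to the fixed-dimension constructions, do not affect its leading term.

The main open question is computational. Algorithm 1 removes degree $\ell$ once $m\gg d^\ell$, whereas an optimal coreset removes it once $m\gg d^\ell/\log(n/m)$. Our proof gives no efficient algorithm between these sizes. The analogy with finding large submatrices of a Gaussian matrix (Gamarnik and Li, 2018) suggests that there may be a computational gap.

The exact law also has limits of scope. We do not determine the shape of a step when $n/m$ is poly-logarithmic in $d$. For anisotropic data we have only the upper bounds of Lemma 5 and Theorem 8(b). Finally, the lower bounds depend on the coreset being drawn from the sample: synthetic antipodal pairs, for example, cancel every odd degree. The corresponding law for synthetic points remains open.

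## Appendix A: Sparse orthogonality

*Proof of Lemma 1(a).* Write $N=N_j$ and $v_w:=\sum_iw_i\phi_j(X_i)$. By (2) with $r=56j^{-1}\log M$ and Markov's inequality, every fixed $v$ satisfies

$$
\mathbb P\big(|\langle v,\phi_j\rangle|>\tau|v|\big)\le M^{-28}.
$$

Let $\mathcal G_s$ be the set of $s$-sparse vectors with entries in $M^{-2}\mathbb Z\cap[-1,1]$. It has at most $M^{4s}$ elements. Call an index $i$ *bad* for $\alpha\in\mathcal G_s$ if $\alpha_i=0$ and $|\langle v_\alpha,\phi_j(X_i)\rangle|>\tau|v_\alpha|$.

For independent uniform points, $\lfloor s/2\rfloor+1$ given indices are all bad with probability at most $M^{-14s}$. This event involves at most $2s$ points. By Cauchy–Schwarz, its probability under our hypothesis is at most $M^{s-7s}$. There are at most $M^s$ choices of the indices. Summing over $s$, with probability at least $1-2/M$, every $\alpha\in\mathcal G_s$ has at most $s/2$ bad indices, for all $s$. We work on this event.

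Let $A_s:=\sup\{|v_w|:w\text{ is $s$-sparse},\ |w|\le1\}\ge\sqrt N$. Take $\alpha,\alpha'\in\mathcal G_s$ with disjoint supports and norms at most one. Delete from $\alpha'$ the entries that are not bad for $\alpha$. This changes $\langle v_\alpha,v_{\alpha'}\rangle$ by at most $\sqrt s\,\tau A_s$. Then delete from $\alpha$ the entries that are not bad for the new $\alpha'$, at the same cost. Both vectors are now $\lfloor s/2\rfloor$-sparse. Iterating until they vanish gives

$$
|\langle v_\alpha,v_{\alpha'}\rangle|\le2\sqrt s\,\tau A_s\sum_{i\ge0}2^{-i/2}\le7\sqrt s\,\tau A_s.
$$

The off-diagonal sum $|v_\alpha|^2-N|\alpha|^2$ is four times the average of such inner products over all splittings of the support of $\alpha$. Rounding a unit vector toward zero into $\mathcal G_s$ changes this sum by at most $2n^{3/2}N/M^2\le2$. Hence every $s$-sparse unit vector satisfies

$$
\big||v_w|^2-N\big|\le30\sqrt s\,\tau A_s.
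$$

Taking the supremum gives $A_s\le\sqrt N+30\sqrt s\,\tau$. Substituting this back proves the claim. ∎

*Proof of Lemma 1(b).* Part (a) covers any fixed range $\ell<j\le j_0$. For larger $j$, use Laplace's formula

$$
G_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,U\big)^j,
$$

where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one. So for $j\ge j_0$ and $|t|\le d^{-1/3}$,

$$
|G_j(t)|\le\mathbb E(t^2+U^2)^{j_0/2}\le C_{j_0}d^{-j_0/3}.
$$

W.h.p. all inner products between distinct observations are at most $d^{-1/3}$ in absolute value. Then $|\mathcal E_j(w)-|w|^2|\le C_{j_0}nd^{-j_0/3}|w|^2$, which is $o(|w|^2)$ for a sufficiently large fixed $j_0$. ∎

## Appendix B: The tilted ensemble

We use the following facts about a probability measure proportional to $e^{-V}$ on a closed connected Riemannian manifold. If $\operatorname{Ric}+\nabla^2V\succeq d/2$, the Bakry–Émery criterion gives a logarithmic Sobolev inequality, and with it both inequalities of Proposition 6(i) (Bakry et al., 2014, Chapters 4 and 5). It also gives, with an absolute constant $C$ (Aida and Stroock, 1994),

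$$
\|F-\mathbb EF\|_{L^r}\le C\sqrt{r/d}\;\big\||\nabla F|\big\|_{L^r},\qquad r\ge2.
\tag{11}
$$

If $\operatorname{Ric}+\nabla^2V\succ0$, then (Brascamp and Lieb, 1976; for manifolds, Kolesnikov and Milman, 2017)

$$
\operatorname{Var}F\le\mathbb E\big\langle(\operatorname{Ric}+\nabla^2V)^{-1}\nabla F,\nabla F\big\rangle.
\tag{12}
$$

*Proof of Proposition 6.* Rotations of the sphere act orthogonally on $\mathbb R^N$ and preserve $\mathcal U$ and $h$. Thus $Q$ is invariant under simultaneous rotation of all points, and its one-point marginals are $\mathbb P$.

In Steps 1 and 4 we treat $h$ as smooth. To justify this, convolve $h$ with a radial mollifier. This preserves convexity, invariance and the property $\nabla h\in\mathcal U$, and the conclusions pass to the limit.

**Step 1: curvature.** Let $V:=\beta h(v+W)$ for a fixed $v$. Write $u$ and $H\succeq0$ for the gradient and Hessian of $h$ at $v+W$, and $\mathsf D$ for the differential of $W$. For a tangent vector $y=(y_1,\dots,y_m)$,

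$$
\nabla^2V(y,y)=\beta\langle\mathsf Dy,H\mathsf Dy\rangle+\beta\sum_i\alpha_i\nabla^2f_u(x_i)(y_i,y_i).
$$

By (5), the last term has absolute value at most $\beta K\ell^2A\sqrt{dN/m}\,|y|^2=o(d)|y|^2$. The Ricci curvature of $\mathbb S^m$ is $d-2$. So for any fixed $A$ and all large $d$,

$$
\operatorname{Ric}+\nabla^2V\succeq\tfrac d2+\beta\,\mathsf D^\top H\mathsf D.
\tag{13}
$$

The case $v=0$ proves (i), and shows that (11) holds under $Q$.

**Step 2: the constraint is rarely active.** Fix $x_0\in\mathbb S$ and put $z_i:=\sqrt d\langle x_i,x_0\rangle$. Then

$$
F:=\frac{f_W(x_0)}{\sqrt N}=\sum_i\alpha_i\psi(z_i),\qquad\psi(t):=\sqrt N\,G_\ell(t/\sqrt d).
$$

The polynomial $\psi$ has degree $\ell$ and $\mathbb E\psi(z_1)^2=1$. The moments of $z_1$ converge to those of a standard Gaussian, so the coefficients of $\psi$ are bounded. Hence

$$
|\nabla F|^2\le Cd\Big(1+\frac1m\sum_i|z_i|^{2\ell-2}\Big).
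$$

For $\ell\ge2$, let $r=2\ell-2$. The function $\|z\|_r$ is $\sqrt d$-Lipschitz and has mean at most $Cm^{1/r}$. By (11), its norm in $L^{rd/2}(Q)$ is at most $C(m^{1/r}+\sqrt d)$. This is at most $Cm^{1/r}$, because $N=o(md)$ implies $m\ge d^{\ell-1}$ for large $d$. Therefore $\||\nabla F|\|_{L^d(Q)}\le C\sqrt d$. The same bound is immediate for $\ell=1$. Since $\mathbb E_QF=0$, a second use of (11) gives $\|F\|_{L^d(Q)}\le C\sqrt d$.

By (5), $\|f_W\|_\infty$ is at most twice the maximum of $|f_W|$ over a $1/(2\ell)$-net of $\mathbb S$. Such a net can be chosen with at most $C^d$ points. Thus $\|f_W\|_\infty$ has $L^d(Q)$ norm at most $C_1\sqrt{dN}$, where $C_1$ depends only on $\ell$ and $K$. We choose $A:=eC_1$, and Markov's inequality gives

$$
Q(W\notin\mathcal U)\le e^{-d}.
\tag{14}
$$

**Step 3: the free energy.** Define the random bilinear form

$$
\Gamma(u,u'):=\frac1\lambda\sum_i\alpha_i^2\langle\nabla f_u(x_i),\nabla f_{u'}(x_i)\rangle.
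$$

For fixed $u,u'\in\mathcal U$, its mean under $Q$ is $\langle u,u'\rangle$. By (5) and $\sum_i\alpha_i^4\le K^2/m$, it is $CN/\sqrt m$-Lipschitz in $x$. By (i), it is therefore sub-Gaussian with variance proxy $CN^2/(md)$.

The symmetric convex body $\mathcal U$ has a $1/4$-net, in its own norm, with at most $9^N$ points. The supremum of a bilinear form over $\mathcal U\times\mathcal U$ is at most twice its largest absolute value on pairs of net points. Consequently,

$$
\mathbb E_Q\sup_{u\in\mathcal U}\big|\Gamma(u,u)-|u|^2\big|\le CN\sqrt{\frac N{md}}=o(N).
\tag{15}
$$

Since $|\phi|^2\equiv N$, the squared gradients of the coordinates of $\phi$ sum to $\lambda N$. Hence $\Delta(|W|^2/2)=\lambda(N-|W|^2)$ on $\mathbb S^m$. Integrating by parts against $Q$ gives

$$
N-\mathbb E_Q|W|^2=\beta\,\mathbb E_Q\Gamma(\nabla h(W),W).
$$

When $W\in\mathcal U$, we have $\nabla h(W)=W$ and $h(W)=|W|^2/2$. The complementary event contributes $o(1)$ by (14), because all quantities involved are bounded by a power of $d$. With (15), we obtain

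$$
-\partial_\beta\log Z_\beta=\mathbb E_Qh(W)=\frac N{2(1+\beta)}+o(N).
$$

This holds uniformly for $\beta$ in bounded intervals. Integrating from $0$,

$$
\log Z_\beta=\tfrac N2\log\theta+o(N).
\tag{16}
$$

As $\beta\theta=1-\theta$, it follows that

$$
\operatorname{KL}(Q\,\|\,\mathbb P^m)=-\beta\,\mathbb E_Qh(W)-\log Z_\beta=(I(\theta)+o(1))N.
$$

By (5), $h(W)$ is $C\sqrt{dN}$-Lipschitz, so its variance is $O(N)$. Together with (14), this proves (ii).

**Step 4: shifts.** Let $\Psi(v):=\log\int e^{-\beta h(v+W)}d\mathbb P^m$. We show that $\Psi$ is concave, following Brascamp and Lieb's derivation of Prékopa's theorem. With the notation of Step 1 and expectations under the measure proportional to $e^{-V}$, every $a\in\mathbb R^N$ satisfies

$$
\nabla^2\Psi(a,a)=\beta^2\operatorname{Var}\langle u,a\rangle-\beta\,\mathbb E\langle a,Ha\rangle.
$$

The gradient of $\langle u,a\rangle$ on $\mathbb S^m$ is $\mathsf D^\top Ha$. By (12) and (13),

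$$
\operatorname{Var}\langle u,a\rangle\le\mathbb E\sup_y\big\{2\langle Ha,\mathsf Dy\rangle-\beta\langle\mathsf Dy,H\mathsf Dy\rangle\big\}\le\beta^{-1}\mathbb E\langle a,Ha\rangle
$$

for $\beta>0$. So $\Psi$ is concave. It is also invariant under rotations, and the average of $v$ over the rotation group is $0$ because $\ell\ge1$. Jensen's inequality gives $\Psi(v)\le\Psi(0)=\log Z_\beta$.

Finally, $h(z)\le|z|^2/2$, so Markov's inequality and (16) yield

$$
\mathbb P^m\big(|v+W|^2\le\theta N\big)\le e^{\beta\theta N/2}Z_\beta=e^{-(I(\theta)-o(1))N}.
$$

This proves (iii). ∎

## Appendix C: Gaussian data

*Proof of Theorem 7 for $N(0,I_d/d)$.* Write the observations as $r_iX_i$, with $X_i\sim\mathbb P$ independent of the radii. W.h.p. $|r_i-1|\le d^{-1/3}$ for all $i$. We may therefore replace the Gaussian by its conditional law $P_0$ on this shell.

By rotation invariance, the function $g$ of Section 4.2 is radial. On the shell, the normalization of $\xi$ reads $1/g(r)=(1+o(1))\mathbb Eg(r_1)$, so $g=1+o(1)$ there uniformly. For $\nu=\sum_iw_i\delta_{r_iX_i}$ with convex weights,

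$$
\operatorname{MMD}_\xi^2(\nu,P_0)=\sum_{j\ge0}a_j\Big\|\int g(r)r^jx^{\otimes j}\,d(\nu-P_0)\Big\|^2\ge\sum_{j\ge1}a_jc_j\,\mathcal E_j(w^{(j)}),
\tag{17}
$$

where $w_i^{(j)}:=g(r_i)r_i^jw_i$. For each fixed $j$, we have $w_i^{(j)}=(1+o(1))w_i$ uniformly. After normalizing these vectors, the degree-by-degree lower bounds in the proof of Theorem 4 apply to any finite number of terms in (17). This gives the lower bound for the MMD.

For the upper bound, use Lemma 3 to select a subset from the directions $X_i$ alone, and condition on the directions. The conditional mean of the embedding of $\nu-P_0$ has squared norm equal to the squared MMD on the sphere for the kernel

$$
\sum_ja_j\big(\mathbb E\,g(r_1)r_1^j\big)^2\langle x,y\rangle^j.
$$

This kernel satisfies (3) by dominated convergence. The conditional variance of the embedding is

$$
|w|^2\sum_ja_j\operatorname{Var}\big(g(r_1)r_1^j\big)=o(1/m).
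$$

So the upper bound of Theorem 4 also holds.

The term $j=2$ of (17) gives (9), with $P_0$ in place of $\mathbb P$, for distributions supported on the sample. Hence (10) holds for such distributions, and the result follows. ∎

## References

S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 1994.

R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.

D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89, 1992.

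H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. *ICML*, 2025.

J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.

R. Dwivedi and L. Mackey. Kernel thinning. *J. Mach. Learn. Res.* 25, 2024.

J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.

D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.* 46, 2018.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

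Z. Goldfeld, K. Kato, G. Rioux and R. Sadhu. Limit theorems for entropic optimal transport maps and Sinkhorn divergence. *Electron. J. Stat.* 18, 2024.

O. Guédon, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann. On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.* 19, 2017.

S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

A. Kokot and A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194, 2025.

A. V. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.* 27, 2017.

H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.

L. Li, R. Dwivedi and L. Mackey. Debiased distribution compression. *ICML*, 2024.

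Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.

E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.* 63, 2020.

R. Venkataramanan and S. Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Trans. Inform. Theory* 63, 2017.

Z. Wang and M. Li. Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247, 2026.
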